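# Random Subspace LAWGD with High-Frequency Ridges Samples a Tempered Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Random subspace descent implements Laplacian Adjusted Wasserstein Gradient Descent (LAWGD) by fitting $m$ random ridge potentials to $N$ particles. Its existing theory concerns infinitely many particles. We determine what the finite algorithm samples when it uses Fourier ridges redrawn at every step and a well-conditioned Gram solve with $m=O(N)$. We require the dimension, the particle number and the frequency to exceed polylogarithmic thresholds, the last multiplied by a squared condition number. For a smooth dissipative target $e^{-V}$, any fixed number of particles then approximately follow independent Langevin diffusions at a temperature $T$ that does not depend on $V$. Under a log-Sobolev inequality they settle near $e^{-V/T}$. For the score-only Gram matrix with step size $\eta$ and small regularization, $T\approx\eta/(2|1-m/N|)$. The bias therefore survives as $N$ grows within this regime, and the temperature shows double descent in $m/N$. Tuning $T$ to one gives a sampler with a last-iterate Wasserstein guarantee at polynomial cost.

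## 1 Introduction

Particle methods for probability flows are designed for a population and run on a finite sample. Random subspace descent (Anonymous, 2027) is a recent example. It approximates LAWGD (Chewi et al., 2020) by projecting the descent direction onto a few random ridge potentials, so that the population flow still decreases the KL divergence. That work leaves open how to control the particle error, and what happens when the Gram matrix is formed without target samples.

We show that in high dimension, and above a polylogarithmic frequency, the particle error determines the dynamics. Each particle's own term in the fit pulls it down the potential. The terms of the other particles have nearly independent phases and act on it as noise. The ratio of these two effects is a temperature, and nothing in the design of the algorithm sets it to one.

Table 1: Temperature for small regularization, under Assumption 4.2.

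| Gram matrix | Temperature | Step size giving $T=1$ |
|---|---|---|
| From the $N$ particles (score-only) | $\dfrac{\eta}{2\lvert 1-m/N\rvert}$ | $2\lvert 1-m/N\rvert$ |
| From $M>m$ target samples | $\dfrac{\eta}{2(1-m/M)^2}$ | $2(1-m/M)^2$ |

For example, take a standard Gaussian target, the full step $\eta=1$, and $m$ much smaller than $N$ and $M$. The particles settle near $\mathcal N(0,\frac12 I_d)$, even if they start as exact target samples. A smaller step shrinks the variance further. With the score-only Gram matrix, enlarging the subspace heats the particles until $m$ approaches $N$ and cools them afterwards.

**Contributions.** Our main result, Theorem 4.3, is a nonasymptotic description of the discrete-time, finite-particle algorithm for smooth dissipative targets in the regime above. It makes no assumption along the trajectory. It shows that the particles track unpreconditioned Langevin diffusions and, under a log-Sobolev inequality, approach a tempered target. We compute the temperature for both Gram matrices and bound the resulting bias from below. We then show that the correctly tuned score-only algorithm is a polynomial-time sampler for smooth dissipative log-Sobolev targets.

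**Related work.** Finite-particle theory for flows of this kind has mostly concerned Stein variational gradient descent (SVGD; Liu & Wang, 2016). The general bounds control a kernel Stein discrepancy (Shi & Mackey, 2023; Das & Nagaraj, 2023; Banerjee et al., 2025; Liu et al., 2027). Wasserstein bounds are known for time averages, either with dimension-dependent exponents (Banerjee et al., 2025) or under a source condition along the trajectory (He et al., 2026). Banerjee & Kim (2026) obtain last-iterate bounds by adding independent Brownian motions to the particles. Ba et al. (2022) analyze the variance collapse of SVGD on Gaussian targets. We know of no published result that identifies the long-time law of such a method on general non-Gaussian targets, with polynomial dependence on dimension and without added noise. Appendix A discusses further work and the sources of our techniques.

## 2 Background

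### 2.1 Tempered Langevin diffusions

Let $\pi\propto e^{-V}$ on $\mathbb R^d$. The Langevin diffusion at temperature $T>0$ is

$$dX_t=-\nabla V(X_t)\,dt+\sqrt{2T}\,dW_t,$$

and its invariant law is $\pi_T\propto e^{-V/T}$. Write $I(\mu\|\nu)=\mathbb E_\mu\|\nabla\log(d\mu/d\nu)\|^2$. We say that $\pi_T$ satisfies $\mathrm{LSI}(\kappa)$ if

$$\mathsf{KL}(\mu\|\pi_T)\le\tfrac{\kappa T}{2}\,I(\mu\|\pi_T)\quad\text{for all }\mu .$$

This holds for every $T$ when $\nabla^2V\succeq I_d/\kappa$. It passes to product measures, and it implies $W_2^2(\mu,\pi_T)\le2\kappa T\,\mathsf{KL}(\mu\|\pi_T)$ (Otto & Villani, 2000).

### 2.2 Random subspace LAWGD

Let $\mathcal L=-\Delta+\nabla V\cdot\nabla$. We study Algorithm 1 of Anonymous (2027) with its default sampling law at a single frequency $\omega\ge1$. At every iteration, draw independent uniform directions $\theta_j\in\mathbb S^{d-1}$ and phases $\beta_j\in[0,2\pi)$, and set

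$$\varphi_j(x)=\sqrt2\,\omega^{-2}\cos(\omega\theta_j^\top x+\beta_j),\qquad j=1,\dots,m.$$

Let $Q_{rj}=\mathcal L\varphi_j(X_n^r)$ for the particles $X_n^1,\dots,X_n^N$. With regularizer $\varepsilon>0$ and step size $\eta$, the update is

$$U=\tfrac1N(\widehat G+\varepsilon I_m)^{-1}Q^\top,\qquad a=U\mathbf 1_N,\qquad X_{n+1}^r=X_n^r-\eta\sum_{j}a_j\nabla\varphi_j(X_n^r).\tag{1}$$

There are two variants.

- The *score-only* variant uses $\widehat G=Q^\top Q/N$. For it we set $M=N$.
- The *reference* variant uses $\widehat G=Q_Y^\top Q_Y/M$, where $(Q_Y)_{sj}=\mathcal L\varphi_j(Y_s)$ for a fixed sample $Y_1,\dots,Y_M$ from $\pi$.

The only randomness in a step is the subspace, which all particles share.

## 3 The temperature of a Gram solve

### 3.1 Drift and noise from one ridge

Write $\psi_{rj}=\omega\theta_j^\top X^r+\beta_j$ and

$$Q^0_{rj}=\sqrt2\cos\psi_{rj},\qquad S_{rj}=\sqrt2\sin\psi_{rj},\qquad \Gamma_{rj}=\theta_j^\top\nabla V(X^r)/\omega .$$

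The matrix $Q$ and the displacement $\xi_r$ of particle $r$ are exactly

$$Q_{rj}=Q^0_{rj}-\Gamma_{rj}S_{rj},\qquad \xi_r=\frac\eta\omega\sum_j a_jS_{rj}\theta_j .\tag{2}$$

A heuristic calculation explains the result. Take $m=1$ and treat the phases as independent and uniform. Then $a\approx N^{-1}\sum_sQ_{s1}$. Only the term $s=r$ correlates with $S_{r1}$, and it gives $\mathbb E\xi_r\approx-\eta\nabla V(X^r)/(N\omega^2d)$. All terms contribute to the covariance, which is about $\eta^2I_d/(N\omega^2d)$. These are the moments of a Langevin step at temperature $\eta/2$.

### 3.2 Many ridges

Let $U^0$ be the matrix $U$ in (1) when $Q$, and in the reference variant also $Q_Y$, has i.i.d. entries $\sqrt2\cos\psi$ with uniform $\psi$. Call that data matrix $Q^0$, and define

$$f_1=\tfrac1N\,\mathbb E\operatorname{tr}(Q^0U^0),\qquad f_2=\mathbb E\|U^0\|_F^2,\qquad h=\frac{\eta f_1}{\omega^2d},\qquad T_\star=\frac{\eta f_2}{2f_1}.\tag{3}$$

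Here $f_1$ is the number of degrees of freedom of the fit per particle, and $f_2$ is the mean squared norm of the coefficients. We will show that one iteration advances a Langevin diffusion by time $h$ at temperature $T_\star$. The ratio $T_\star/\eta$ depends only on $N$, $M$, $m$, $\varepsilon$ and the variant.

## 4 Theory

### 4.1 Setting

Fix $c_0\in(0,\frac12)$ and an integer $k\ge1$. Constants $c,C,C_\star$ depend only on $c_0$ and $k$. The algorithm is run for $K$ iterations.

**Assumption 4.1 (Target).** *The potential $V$ is $C^2$, with $\|\nabla^2V\|_{\mathrm{op}}\le1$ and $\nabla V(0)=0$. For some $\kappa\ge1$ and all $x$, $\;x^\top\nabla V(x)\ge\|x\|^2/\kappa-\kappa d$.*

After rescaling and translation, this covers smooth strongly convex potentials with condition number $\kappa$. It also allows multimodal targets.

**Assumption 4.2 (Parameters).** *We have $c_0\le\eta\le1/c_0$, $\;0<\varepsilon\le1/c_0$, and $1\le m\le\min(N,M)/c_0$. At least one of the following holds:*

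- *$\varepsilon\ge c_0$;*
- *$m\le(1-c_0)M$;*
- *the variant is score-only and $m\ge(1+c_0)N$.*

*With $\Lambda=\log(3NMd\omega\kappa K)+|\log\varepsilon|$ and a sufficiently large constant $C_\star$,*

$$\min(d,N,M)\ge C_\star\Lambda^6,\qquad \omega\ge C_\star\kappa^2\Lambda^4 .$$

The particle number may be as large as $\exp(cd^{1/6})$, and need not be small compared with $d$ or $\omega$. For a sense of scale, random Fourier features of a Gaussian kernel with bandwidth $b$ have frequency about $\sqrt d/b$. For constant $\kappa$, our regime thus begins within a polylogarithmic factor of the median heuristic $b\approx\sqrt{d/\log N}$.

### 4.2 Convergence to the tempered target

**Theorem 4.3 (Temperature law).** *Let Assumptions 4.1 and 4.2 hold. Draw the initial particles i.i.d. from $\mathcal N(0,I_d)$ or from $\pi$, and draw the reference sample independently from $\pi$. With probability at least $1-e^{-d/2}$ over these draws, the following holds conditionally on them.*

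*There is a stopped copy $\widehat X$ of the algorithm that agrees with $X$ through iteration $K$ with probability at least $1-e^{-\Lambda}$. Fix $T$ with $|T-T_\star|\le T_\star/2$, and put*

$$\sigma=\Lambda(\kappa^2/\omega)^{1/3}+N^{-1/4}+|T-T_\star|^{1/2}.$$

*Let $x_n\in\mathbb R^{kd}$ stack any $k$ distinct particles of $\widehat X_n$. Let $p_n$ be the law of $x_n+\sigma Z$, with $Z$ an independent standard Gaussian.*

*(a) Let $\nu_t$ be the law of $k$ independent Langevin diffusions at temperature $T$ with $\nu_0=p_0$. For all $n\le K$,*

$$\mathsf{KL}(p_n\|\nu_{nh})\le Cd\sigma^2\,nh .$$

*(b) Suppose that $\pi_T$ satisfies $\mathrm{LSI}(\kappa)$. For all $n\le K$ with $nh\ge\kappa\log(\kappa^2N)$,*

$$\mathsf{KL}(p_n\|\pi_T^{\otimes k})\le C\kappa d\sigma^2,\qquad W_2\big(\mathrm{Law}(x_n),\pi_T^{\otimes k}\big)\le C\kappa\sigma\sqrt d .$$

*In the score-only variant, the $W_2$ bound also holds for the unstopped algorithm.*

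The proof occupies Appendices B–F. The Gaussian $Z$ is a device of the analysis, and the algorithm never uses it.

Part (a) compares the particles with the ordinary Langevin diffusion. Over any horizon on which its bound is small, they therefore gain nothing from LAWGD's preconditioning, even when the Gram matrix uses exact target samples. This does not conflict with the population theory. Since $h\asymp m/(N\omega^2d)$, the motion takes a number of iterations proportional to $N/m$. It is invisible if one first sends $N\to\infty$.

**Proposition 4.4 (Closed forms).** *Under Assumption 4.2, $f_1\asymp f_2\asymp m/N$. Moreover:*

*(i) In the score-only variant with $|m-N|\ge c_0N$,*

$$T_\star=\frac{\eta N}{2|N-m|}\Big(1+O\big(\varepsilon+N^{-1/2}\big)\Big).$$

*(ii) In the reference variant, along any sequence of parameters with $\varepsilon\to0$ and $m/M\to y<1$, we have $T_\star/\eta\to1/(2(1-y)^2)$.*

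The curve in (i) is the double descent of ridgeless regression. The score-only fit regresses the constant $1$ on the columns of $Q$. Near $m=N$ its coefficients are large, and they inject a large amount of noise.

### 4.3 Bias and its removal

**Corollary 4.5 (Bias).** *In the setting of Theorem 4.3(b), every particle satisfies*

$$W_2\big(\mathrm{Law}(\widehat X_n^r),\pi\big)\ge\Big(\frac{c\,|T-1|}{\kappa}-C\kappa\sigma\Big)\sqrt d .$$

In particular, the algorithm can carry exact target samples to a distance of order $\sqrt d$ from the target. Setting the temperature to one removes this bias.

**Corollary 4.6 (A polynomial-time sampler).** *Let Assumption 4.1 hold and let $\pi$ satisfy $\mathrm{LSI}(\kappa)$. Let $\delta\in(0,1)$, and suppose that $d\ge C\log^6(3d\kappa/\delta)$. Run the score-only variant from i.i.d. standard Gaussian particles with $\eta=1$, $m=N/2$ and $\varepsilon=1/N$. There are choices*

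$$N=\widetilde O(\kappa^4/\delta^4),\qquad \omega=\widetilde O(\kappa^5/\delta^3),\qquad K=\widetilde O(\kappa^{11}d/\delta^6)$$

*for which $W_2(\mathrm{Law}(X_K^r),\pi)\le\delta\sqrt d$ for every $r$, with probability at least $1-e^{-d/2}$ over the initialization.*

Replacing $\delta$ by $\delta/\sqrt d$ gives absolute accuracy at polynomial cost. If $d$ is too small, one can append independent Gaussian coordinates, which preserves both assumptions on the target.

## 5 Conclusion

With high-frequency ridges in high dimension, random subspace LAWGD approximately simulates a Langevin diffusion. Its temperature is set by the step size and by the overfitting of the Gram solve. The step size therefore controls which distribution is sampled, and Table 1 gives the values that recover the target.

The analysis has limits. It does not cover frequencies below the threshold in Assumption 4.2, the unregularized problem near $m=N$, or the MMD and Sobolev flows. The exponents are not optimized, and Corollary 4.6 is slower than Langevin Monte Carlo. We have run no experiments. The main open question concerns mixtures of low and high frequencies, where moment matching and thermal noise should act together.

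## References

S. L. Adler. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Physical Review D*, 23, 1981.

Anonymous. Random subspace descent for probability flows. Under review at ICLR, 2027.

J. Ba, M. A. Erdogdu, M. Ghassemi, S. Sun, T. Suzuki, D. Wu, and T. Zhang. Understanding the variance collapse of SVGD in high dimensions. *ICLR*, 2022.

S. Banerjee, K. Balasubramanian, and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*, 2025.

S. Banerjee and D. Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827, 2026.

V. I. Bogachev, M. Röckner, and S. V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *Journal of Functional Analysis*, 271, 2016.

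T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields*, 178, 2020.

S. Chewi, T. Le Gouic, C. Lu, T. Maunu, and P. Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. *NeurIPS*, 2020.

A. Das and D. Nagaraj. Provably fast finite particle variants of SVGD via virtual particle stochastic approximation. *NeurIPS*, 2023.

T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50, 2022.

Y. He, K. Balasubramanian, S. Banerjee, and P. Ghosal. Finite-particle rates for regularized Stein variational gradient descent. arXiv:2602.05172, 2026.

E. Hess-Childs, D. Slepčev, and L. Xu. Radon–Wasserstein gradient flows for interacting-particle sampling in high dimensions. arXiv:2602.05227, 2026.

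M. Ledoux, I. Nourdin, and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis*, 25, 2015.

Q. Liu and D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

Z. Liu, S. Ghosh, Y. Lu, and T. Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400, 2027.

S. Mandt, M. D. Hoffman, and D. M. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 18, 2017.

V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Matematicheskii Sbornik*, 72, 1967.

N. Nüsken and D. R. M. Renger. Stein variational gradient descent: Many-particle and long-time asymptotics. *Foundations of Data Science*, 5, 2023.

M. Oprea, Q. Li, and Y. Yang. Stochastic gradient descent over $\mathcal P_2$. arXiv:2609.13343, 2026.

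F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173, 2000.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, 62, 2009.

J. Shi and L. Mackey. A finite-particle convergence rate for Stein variational gradient descent. *NeurIPS*, 2023.

S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Extended related work

That a step size can act as a temperature is familiar from stochastic gradient descent (Mandt et al., 2017). Oprea et al. (2026) develop a Gaussian approximation of stochastic gradient descent over measures, in which one random field moves the whole population. Hess-Childs et al. (2026) use one random direction per step and prove convergence to the averaged flow. In our regime the shared randomness instead decouples into independent noises. Nüsken & Renger (2023) study a version of SVGD with noise added so that $\pi^{\otimes N}$ is invariant. The value $\eta=2$ for $m\ll N$ recalls the over-relaxation of Adler (1981), which reflects a variable about its conditional mean. The factor $1/|1-m/N|$ is the one found for ridgeless regression (Hastie et al., 2022).

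Appendix D transfers estimates from independent to nearly independent variables by polynomial approximation, a standard device in pseudorandomness. Appendix F combines the interpolation argument of Vempala & Wibisono (2019) with Gaussian smoothing in the spirit of Ledoux et al. (2015) and Bonis (2020).

## B Admissible configurations

**Conventions.** Put $\rho=m/N$ and

$$R=C_0\kappa\sqrt d,\qquad r_0=c_1\sqrt d/\kappa,\qquad \ell=\lceil C_1\Lambda\rceil,\qquad D=4\ell^2,$$

$$\gamma=C_3\kappa\Lambda^{3/2}/\omega,\qquad \bar\gamma=\gamma+N^{-1/2},\qquad B=C_3\sqrt\rho\,\Lambda^{3/2}/\omega .$$

A further constant $C_2$ appears in probability bounds of the form $e^{-C_2\Lambda^3}$. The constants are chosen in the order $C_0,c_1,C_1,C_2,C_3,C_\star$. Each is sufficiently large given the preceding ones, except that $c_1$ is sufficiently small. Because $C_\star$ comes last, the quantities $\kappa\gamma$, $D\bar\gamma$ and $\kappa DB$ are as small as we need.

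A quantity is *negligible* if it is at most $e^{-J\Lambda}$, for a constant $J$ that can be made arbitrarily large through these choices. Negligible terms absorb any fixed polynomial in $N,M,d,\omega,\kappa,K,1/\varepsilon$. We write $e^{C\Lambda}$ for such a polynomial.

Let $z^1,z^2,\dots$ list the particles and, in the reference variant, the reference points. The configuration is *admissible* if

$$\|z^i\|\le R\ \text{ for all }i,\qquad \Big\|\sum_i\alpha_iz^i\Big\|\ge r_0\tag{4}$$

for every nonzero integer vector $\alpha$ with $\sum_i\alpha_i=0$ and $\|\alpha\|_1\le D$. There are at most $(2N+2M+1)^D\le e^{C\Lambda^3}$ such vectors.

**Lemma B.1.** *With probability at least $1-e^{-d/2}$, the initial configuration satisfies (4) with $R/2$ and $2r_0$ in place of $R$ and $r_0$.*

*Proof.* The standard Gaussian potential satisfies Assumption 4.1, so it is enough to derive two bounds for $\pi$.

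Integration by parts gives $\mathbb E_\pi[\|x\|^{2p-2}x^\top\nabla V]=(d+2p-2)\mathbb E_\pi\|x\|^{2p-2}$. Hence $\mathbb E_\pi\|x\|^{2p}\le4\kappa^2d\,\mathbb E_\pi\|x\|^{2p-2}$ for $p\le d$. Markov's inequality with $p=d$ gives $\pi(\|x\|>4\kappa\sqrt d)\le4^{-d}$.

Smoothness at a minimizer of $V$ shows that the density of $\pi$ is at most $(2\pi)^{-d/2}$. A ball of radius $2r_0\le2c_1\sqrt d$ therefore has mass at most $(2c_1\sqrt e)^d\le e^{-d}$. For each $\alpha$, apply this to one point with $\alpha_i\ne0$, conditionally on the others. A union bound finishes the proof. □

## C One step with independent phases

Fix an admissible configuration. Define $\psi_{ij},S_{ij},\Gamma_{ij}$ for all points $z^i$ as in Section 3.1. Regard $Q,Q_Y,U,\xi_r$ as functions of $(\theta,\psi)$ through (1) and (2). We compare two laws:

- the true law $\mathbb P$, under which $\psi_{ij}=\omega\theta_j^\top z^i+\beta_j$;
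- the ideal law $\mathbb P^\circ$, under which the $\psi_{ij}$ are i.i.d. uniform and independent of $\theta$.

A superscript $0$ means that $\Gamma$ is replaced by zero.

Let $A=\widehat G+\varepsilon I$, so that $U=A^{-1}Q^\top/N$. In the score-only variant with $m>N$, we instead put $A=QQ^\top/N+\varepsilon I$, so that $U=Q^\top A^{-1}/N$. Since $|\Gamma_{ij}|\le R/\omega\le\sqrt d$ and $A\succeq\varepsilon I$, the norms of $A$, $A^{-1}$, $U$ and $\xi_r$ are always at most $e^{C\Lambda}$.

**Lemma C.1.** *There is an event $\mathcal G$ with $\mathbb P^\circ(\mathcal G^c)\le e^{-C_2\Lambda^3}$ on which $cI\preceq A,A^0\preceq C_AI$ for a constant $C_A$, $\;\|Q\|_{\mathrm{op}},\|Q^0\|_{\mathrm{op}}\le C\sqrt N$, and*

$$\|U\|_{\mathrm{op}},\|U^0\|_{\mathrm{op}}\le\frac C{\sqrt N},\qquad \|U-U^0\|_{\mathrm{op}}\le\frac{C\gamma}{\sqrt N},\qquad \|(U-U^0)e_r\|\le\frac{C\gamma\sqrt m}N .\tag{5}$$

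*Moreover, $f_1\asymp f_2\asymp\rho$.*

*Proof.* We use two known facts about an $n\times n'$ matrix with independent centered entries bounded by $b$.

- Its norm is at most $Cb(\sqrt n+\sqrt{n'}+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5).
- If the entries are i.i.d. with variance one, $b=\sqrt2$, and $n'/n$ is at most a constant below one, then its least singular value is at least $c\sqrt n$ with probability at least $1-Ce^{-cn}$ (Rudelson & Vershynin, 2009, Theorem 1.1).

These give the bounds on $Q^0$ and $A^0$ in each case of Assumption 4.2.

The spherical tail bound $\mathbb P(|\theta^\top g|>t\|g\|/\sqrt d)\le2e^{-t^2/2}$ gives $\max|\Gamma_{ij}|\le\gamma$ with the required probability. Given $\theta$, the entries $\Gamma_{ij}S_{ij}$ are independent and centered. So $\|Q-Q^0\|_{\mathrm{op}}\le C\gamma\sqrt N$ and $\|Q_Y-Q_Y^0\|_{\mathrm{op}}\le C\gamma\sqrt M$. Thus $\|A-A^0\|_{\mathrm{op}}\le C\gamma$, and the bounds on $A$, $Q$ and the first two bounds in (5) follow.

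For $m>N$, the third bound in (5) follows from the second. For $m\le N$, write $Ue_r=A^{-1}Q^\top e_r/N$, and use $\|Q^\top e_r\|\le C\sqrt m$ and $\|(Q-Q^0)^\top e_r\|\le C\gamma\sqrt m$.

Finally, on $\mathcal G$ we have $\operatorname{tr}(Q^0U^0)\asymp\|Q^0\|_F^2/N$ and $\|U^0\|_F^2\asymp\|Q^0\|_F^2/N^2$. Since $\mathbb E^\circ\|Q^0\|_F^2=Nm$ and $\mathcal G^c$ contributes negligibly, $f_1\asymp f_2\asymp\rho$. □

In particular, $T_\star\asymp1$ and $h\asymp\rho/(\omega^2d)$.

**Lemma C.2.** *For all particles $r,r'$,*

$$\|\mathbb E^\circ\xi_r+h\nabla V(X^r)\|\le C\gamma hR,\qquad \big\|\mathbb E^\circ\xi_r\xi_{r'}^\top-2T_\star h\,\mathbf 1_{r=r'}I_d\big\|_{\mathrm{op}}\le C\bar\gamma h .\tag{6}$$

*Proof. Step 1: a sign symmetry.* Let $\Theta=[\theta_1,\dots,\theta_m]$, $\;S_r=\operatorname{diag}(S_{r1},\dots,S_{rm})$, and $u_{rs}=\Theta S_rUe_s$. Then $\xi_r=(\eta/\omega)\sum_su_{rs}$.

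Shifting all phases of particle $s$ by $\pi$ preserves $\mathbb P^\circ$. It negates row $s$ of $Q$ and of $S$, and column $s$ of $U$. So the family $(\xi_r)$ has the same law as

$$\Big(\frac\eta\omega\,\chi_r\sum_s\chi_su_{rs}\Big)_r,\tag{7}$$

where the $\chi_s$ are independent uniform signs, independent of $(\theta,\psi)$. Below we use (5) inside expectations, since $\mathcal G^c$ contributes negligibly.

*Step 2: the mean.* By (7), $\mathbb E^\circ\xi_r=(\eta/\omega)\sum_j\mathbb E^\circ[\theta_jS_{rj}U_{jr}]$. The entry $U_{jr}$ depends on $\psi_{rj}$ only through $Q_{rj}$, and

$$\partial Q_{rj}/\partial\psi_{rj}=-S_{rj}-\Gamma_{rj}Q^0_{rj}.$$

So $(S_{rj}+\Gamma_{rj}Q^0_{rj})U_{jr}$ is the derivative of a periodic function of $\psi_{rj}$, and it integrates to zero. With $g=\nabla V(X^r)$, this gives the exact identity

$$\mathbb E^\circ\xi_r=-\frac\eta{\omega^2}\sum_j\mathbb E^\circ\big[\theta_j(\theta_j^\top g)\,Q^0_{rj}U_{jr}\big].$$

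Replace $U$ by $U^0$, which is independent of $\theta$. By exchangeability of the rows, the sum becomes $(g/d)\,\mathbb E^\circ(Q^0U^0)_{rr}=f_1g/d$. This yields the term $-hg$.

For a unit vector $v$, we have $\mathbb E(\theta^\top v)^2(\theta^\top g)^2\le3R^2/d^2$. By Cauchy–Schwarz and (5), the replacement changes the component of the sum along $v$ by at most $C(\sqrt mR/d)(\gamma\sqrt m/N)=C\gamma\rho R/d$. This proves the first bound.

*Step 3: the second moment of one particle.* Put $y=S_r\Theta^\top v$, so that $\mathbb E^\circ\|y\|^2=m/d$ and $v^\top u_{rs}=(U^\top y)_s$. By (7),

$$\mathbb E^\circ(v^\top\xi_r)^2=(\eta/\omega)^2\,\mathbb E^\circ\|U^\top y\|^2 .$$

Replacing $U$ by $U^0$ changes the last expectation by $O(\gamma\rho/d)$. Averaging over $\theta$ and using exchangeability,

$$\mathbb E^\circ\|U^{0\top}y\|^2=\frac1d\sum_j\mathbb E^\circ\Big[\|U^{0\top}e_j\|^2\,\frac1N\sum_sS_{sj}^2\Big]=\frac{f_2+O(\rho N^{-1/2})}d .$$

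The last step uses $\|U^{0\top}e_j\|^2\le C/N$ and $\mathbb E^\circ|N^{-1}\sum_sS_{sj}^2-1|\le N^{-1/2}$. Since $2T_\star h=\eta^2f_2/(\omega^2d)$, the case $r=r'$ follows.

*Step 4: two particles.* For $r\ne r'$, (7) gives

$$\mathbb E^\circ\xi_r\xi_{r'}^\top=(\eta/\omega)^2\,\mathbb E^\circ\big[u_{rr}u_{r'r'}^\top+u_{rr'}u_{r'r}^\top\big].$$

For any $r,s$, we have $\mathbb E^\circ(U^{0\top}y)_s^2\le(2/d)\,\mathbb E^\circ\|U^0e_s\|^2=2f_2/(Nd)$. By (5), $\mathbb E^\circ(v^\top u_{rs})^2\le C(\gamma^2+N^{-1})\rho/d$. Cauchy–Schwarz completes the proof. □

## D One step with the true phases

The true phases are far from independent, since each column has only $d$ random parameters. They nevertheless reproduce all moments of degree up to $D$.

**Lemma D.1.** *Let $d\ge4$, and let $F$ be a complex polynomial of degree at most $D$ with $|F|\le1$ on $\mathbb S^{d-1}$. If $0<H\le\sqrt d$ and $\|u\|\ge H\sqrt d$, then for uniform $\theta$,*

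$$|\mathbb E\,F(\theta)e^{iu^\top\theta}|\le6\cdot5^De^{-H^2/16}.$$

*Proof.* Rotate so that $u$ points along the first axis, and let $\vartheta$ be the first coordinate of $\theta$. Then $f(t)=\mathbb E[F(\theta)\mid\vartheta=t]$ is a polynomial of degree at most $D$, bounded by one on $[-1,1]$. Bernstein's inequality for polynomials on ellipses gives $|f(t)|\le5^D$ for complex $|t|\le2$.

The expectation equals $c_d\int_{-1}^1f(t)e^{i\|u\|t}(1-t^2)^{(d-3)/2}dt$, where $c_d$ normalizes the density of $\vartheta$. Move the contour to $t=s+ib(1-s^2)$, with $b=H/(4\sqrt d)$. On this contour,

$$|1-t^2|\le(1-s^2)(1+2b^2),\qquad |dt/ds|\le2,\qquad |e^{i\|u\|t}|\le e^{-H^2(1-s^2)/4}.$$

The integral is therefore at most $2\cdot5^De^{H^2/16}\,\mathbb Ee^{-H^2(1-\vartheta^2)/4}$. Splitting at $\vartheta^2=\frac12$ bounds the last expectation by $e^{-H^2/8}+2e^{-d/4}\le3e^{-H^2/8}$. □

**Lemma D.2.** *Let $F(\theta,\psi)$ be a polynomial of total degree at most $D$ in $\theta$, and a trigonometric polynomial of total degree at most $D$ in $\psi$. At an admissible configuration,*

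$$|\mathbb EF-\mathbb E^\circ F|\le e^{-C_2\Lambda^3}\sup|F| .$$

*Proof.* Expand $F=\sum_\alpha F_\alpha(\theta)e^{i\langle\alpha,\psi\rangle}$ over integer matrices with $\sum_{ij}|\alpha_{ij}|\le D$. There are at most $e^{C\Lambda^3}$ terms, and $|F_\alpha|\le\sup|F|$. The term $\alpha=0$ has expectation $\mathbb E^\circ F$.

For $\alpha\ne0$, choose a nonzero column $j$ and condition on the other columns. Integration over $\beta_j$ gives zero unless $\sum_i\alpha_{ij}=0$. In that case the oscillating factor is $e^{iu^\top\theta_j}$ with $u=\omega\sum_i\alpha_{ij}z^i$, and $\|u\|\ge\omega r_0$ by (4). Assumption 4.2 lets us apply Lemma D.1 with $H^2$ equal to any prescribed multiple of $\Lambda^3$. Summing over $\alpha$ proves the claim. □

**Proposition D.3.** *At an admissible configuration, $\mathbb P(\max_s\|\xi_s\|>B)$ is negligible. The truncated displacements $\hat\xi_r=\xi_r\mathbf 1\{\max_s\|\xi_s\|\le B\}$ satisfy (6) under $\mathbb P$.*

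*Proof. Step 1: polynomial approximation.* Let $E=I-A/C_A$. Define $\bar U$ and $\bar\xi_r$ by replacing $A^{-1}$ with $C_A^{-1}\sum_{i<\ell}E^i$. The error in $A^{-1}$ is exactly $E^\ell A^{-1}$. Hence, for all $(\theta,\psi)$,

$$\|\xi_r-\bar\xi_r\|^2\le e^{C\Lambda}\operatorname{tr}E^{2\ell}.$$

The trace has degree at most $4\ell$ and supremum at most $e^{C\Lambda\ell}$. On $\mathcal G$ it is at most $me^{-c\ell}$. Lemmas C.1 and D.2 show that the mean of $\|\xi_r-\bar\xi_r\|^2$ is at most $e^{C\Lambda-c\ell}$ under both laws. This is negligible for large $C_1$.

*Step 2: moments.* The entries of $\bar\xi_r$ have degree at most $2\ell$ and supremum at most $e^{C\Lambda\ell}$. By Lemma D.2, their first and second moments under the two laws differ negligibly. By Step 1 and $\|\xi_r\|\le e^{C\Lambda}$, the same holds for $\xi_r$. So (6) holds for $\xi_r$ under $\mathbb P$.

*Step 3: tails.* Representation (7) also holds for $\bar\xi_r$, with $\bar u_{rs}=\Theta S_r\bar Ue_s$. On $\mathcal G$,

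$$\sum_s\|\bar u_{rs}\|^2\le\|\Theta S_r\|_F^2\,\|\bar U\|_{\mathrm{op}}^2\le C\rho .$$

For fixed vectors, $\|\sum_s\chi_su_s\|$ exceeds $t(\sum_s\|u_s\|^2)^{1/2}$ with probability at most $2e^{-t^2/2}$ (Pinelis, 1994). For large $C_3$, it follows that $\mathbb P^\circ(\|\bar\xi_r\|>B/(2e))\le3e^{-C_2\Lambda^3}$.

The polynomial $\|\bar\xi_r\|^{2\ell}$ has degree at most $D$. Its supremum is at most $e^{C\Lambda\ell^2}$, with $C$ independent of $C_2$. Lemma D.2 then gives, for large $C_2$,

$$\mathbb E\|\bar\xi_r\|^{2\ell}\le\big(B/(2e)\big)^{2\ell}+4e^{C\Lambda\ell^2-C_2\Lambda^3}\le2\big(B/(2e)\big)^{2\ell}.$$

Hence $\mathbb P(\|\bar\xi_r\|>B/2)\le2e^{-2\ell}$. By Step 1, $\mathbb P(\|\xi_r-\bar\xi_r\|>B/2)$ is also negligible. A union bound proves the tail claim. Truncation then changes the moments negligibly. □

## E Persistence of admissibility

Condition on an initial configuration as in Lemma B.1, and let $\mathcal F_n$ be the history through iteration $n$. Define $\widehat X$ by running the algorithm and freezing it permanently in two cases: when the configuration is inadmissible, and when a proposed displacement exceeds $B$. In the second case that step is not taken.

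Call time $n$ *active* if the process has not been frozen earlier and $\widehat X_n$ is admissible. This event belongs to $\mathcal F_n$. The increment of $\widehat X$ is $\hat\xi$ at active times and zero otherwise.

**Lemma E.1.** *The probability that some $n\le K$ is inactive is negligible.*

*Proof.* Large displacements have negligible probability by Proposition D.3. It remains to treat the two conditions in (4). We use the inequality $\mathbb Ee^{\lambda\Xi}\le1+\lambda\mathbb E\Xi+\lambda^2\mathbb E\Xi^2$, valid when $|\lambda\Xi|\le1$. Moments of $\Xi$ below are conditional on $\mathcal F_n$ at an active time.

*Step 1: confinement.* Let $x=\widehat X_n^r$ and $\Xi=\|x+\hat\xi_r\|^2-\|x\|^2$. Suppose that $R/3\le\|x\|\le R$. By (6) and Assumption 4.1,

$$\mathbb E\Xi\le-2h\Big(\frac{R^2}{9\kappa}-\kappa d\Big)+C\gamma hR^2+3T_\star hd\le-\frac{hR^2}{9\kappa},$$

since $C_0$ is large and $\kappa\gamma$ is small. Also $|\Xi|\le3RB$ and $\mathbb E\Xi^2\le ChR^2$. With $\lambda=\sqrt d/R^2$, these bounds give $\mathbb Ee^{\lambda\Xi}\le1$.

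If instead $\|x\|<R/3$, the next position has norm at most $R/2$. Therefore $\mathbb Ee^{\lambda\|\widehat X_n^r\|^2}$ grows by at most $e^{\sqrt d/4}$ per step, and it starts below that value. A particle that leaves the ball of radius $R$ is frozen outside it. By Markov's inequality, this has probability at most $(K+1)e^{-3\sqrt d/4}$.

*Step 2: separation.* Fix $\alpha$ and put $y=\sum_i\alpha_iz^i$. Let $q=\sum_r\alpha_r^2$, where the sum is over particles only. If $q=0$, then $y$ does not move.

Otherwise the increment of $y$ is $w=\sum_r\alpha_r\hat\xi_r$. Since $\alpha$ has integer entries, $\sum_r|\alpha_r|\le\min(q,D)$. By (6) and the smallness of $D\bar\gamma$ and $\kappa DB$,

$$\|\mathbb Ew\|\le2hRq,\qquad T_\star hq\,I_d\preceq\mathbb Eww^\top\preceq3T_\star hq\,I_d,\qquad \|w\|\le DB\le r_0/\sqrt d .$$

Let $\Xi=\|y+w\|^2-\|y\|^2$ and suppose that $\|y\|\le3r_0$. Then

$$\mathbb E\Xi\ge(T_\star-12c_1C_0)hqd\ge\tfrac12T_\star hqd,\qquad |\Xi|\le7r_0^2/\sqrt d,\qquad \mathbb E\Xi^2\le Cr_0^2hq .$$

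With $\lambda=\sqrt d/(7r_0^2)$, we obtain $\mathbb Ee^{-\lambda\Xi}\le1$. If instead $\|y\|>3r_0$, then $\|y+w\|\ge2r_0$.

As in Step 1, $\mathbb Ee^{-\lambda\|y\|^2}\le(K+1)e^{-4\lambda r_0^2}$ at time $K$. So $\|y\|$ falls below $r_0$ with probability at most $(K+1)e^{-3\sqrt d/7}$. Since $\sqrt d\ge\sqrt{C_\star}\Lambda^3$, a union bound over all particles and all $e^{C\Lambda^3}$ vectors $\alpha$ completes the proof. □

## F Proofs for Section 4

### F.1 A Gaussian smoothing lemma

**Lemma F.1.** *Let $\zeta$ be a centered random vector with covariance $\Sigma$ and $\|\zeta\|\le b\le1$. Let $u=Z+\zeta$, with $Z$ an independent standard Gaussian. For an absolute constant $C$,*

$$\mathbb E\big\|\mathbb E[\zeta\mid u]-\Sigma u\big\|^2\le Cb^4\|\Sigma\|_{\mathrm{op}} .$$

*Proof.* Let $\zeta'$ be an independent copy of $\zeta$, and let $\mathbb E'$ average over it. Put $\Phi=\exp(u^\top\zeta'-\|\zeta'\|^2/2)$ and $\bar\Phi=\mathbb E'\Phi$. Jensen's inequality gives $\bar\Phi\ge e^{-1/2}$. By Bayes' rule,

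$$\mathbb E[\zeta\mid u]-\Sigma u=\mathbb E'[\zeta'F],\qquad F=\Phi/\bar\Phi-1-u^\top\zeta' .$$

Testing against unit vectors gives $\|\mathbb E'[\zeta'F]\|^2\le\|\Sigma\|_{\mathrm{op}}\mathbb E'F^2$. It remains to show that $\|F\|_{L^2}\le Cb^2$.

Let $\Psi=\Phi-1-u^\top\zeta'$. Given $\zeta$ and $\zeta'$, the variable $u^\top\zeta'$ is Gaussian with variance at most $b^2$ and mean at most $b^2$ in absolute value. Taylor's theorem gives $\|\Psi\|_{L^4}\le Cb^2$. Since $\bar\Phi-1=\mathbb E'\Psi$ and

$$F=\big(\Psi-(1+u^\top\zeta')(\bar\Phi-1)\big)/\bar\Phi,$$

Hölder's inequality finishes the proof. □

### F.2 Proof of Theorem 4.3

Lemmas B.1 and E.1 give the probability claims. On $\mathbb R^{kd}$, write $V$ for the sum of the $k$ potentials. Decompose $x_{n+1}-x_n=b_n+w_n$, where $b_n$ is the conditional mean given $\mathcal F_n$. Let $\Sigma_n$ be the conditional covariance of $w_n$.

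The definition of $\sigma$ gives

$$\gamma R\le C\sigma\sqrt d,\qquad \bar\gamma+|T-T_\star|\le C\sigma^2,\qquad B\le C\sigma^3,\qquad B^2/\sqrt h\le C\sigma^3\sqrt d .$$

Also $\sigma\le C$, and $B/\sigma$ is as small as we need. At active times $\|b_n\|^2\le Ch^2R^2\le C\gamma h$. Proposition D.3 therefore gives, at active times,

$$\|b_n+h\nabla V(x_n)\|\le Ch\sigma\sqrt d,\qquad \|\Sigma_n-2ThI\|_{\mathrm{op}}\le Ch\sigma^2,\qquad \|b_n\|+\|w_n\|\le CB .\tag{8}$$

*Step 1: a Fokker–Planck equation.* For $t=(n+s)h$ with $s\in[0,1]$, define

$$y_t=x_n+sb_n+\sqrt s\,w_n+\sigma Z,$$

and let $q_t$ be its density, so that $q_{nh}=p_n$. Each $q_t$ is a Gaussian convolution of a compactly supported law. It is therefore smooth, has Gaussian tails, and has a score of at most linear growth.

The curve $q_t$ solves the continuity equation with velocity $\mathbb E[b_n/h+w_n/(2h\sqrt s)\mid y_t]$. Also $\nabla\log q_t(y_t)=-\mathbb E[Z\mid y_t]/\sigma$. Consequently,

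$$\partial_tq_t=T\Delta q_t+\nabla\cdot\big(q_t(\nabla V-e_t)\big),\qquad e_t(y_t)=\mathbb E\Big[\frac{b_n}h+\nabla V(y_t)+\frac{w_n}{2h\sqrt s}-\frac{TZ}\sigma\;\Big|\;y_t\Big].\tag{9}$$

The field $e_t$ is locally bounded uniformly in $t$. Indeed, $w_n$ is bounded and conditionally centered, so Bayes' rule gives $\mathbb E[w_n\mid y_t=y]=O(\sqrt s)$ locally in $y$.

*Step 2: the error field.* We claim that

$$\mathbb E\|e_t(y_t)\|^2\le Cd\sigma^2 .\tag{10}$$

By Jensen's inequality, it suffices to prove this after conditioning on $(\mathcal F_n,y_t)$ in (9).

At an inactive time, the expression inside the expectation is $\nabla V(y_t)-TZ/\sigma$. Since $\|x_n\|\le CR$ and $Z$ is independent of $\mathcal F_n$, Lemma E.1 makes this contribution negligible.

At an active time, (8) and smoothness give $\|b_n/h+\nabla V(y_t)\|\le C\sigma\sqrt d+\sigma\|Z\|$. For the other two terms, put $\zeta=\sqrt s\,w_n/\sigma$ and $u=Z+\zeta$. Given $\mathcal F_n$, the vectors $u$ and $y_t$ determine each other. Write $\mathbb E[\zeta\mid\mathcal F_n,u]=s\Sigma_nu/\sigma^2+\mathrm{err}$. Then

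$$\mathbb E\Big[\frac{w_n}{2h\sqrt s}-\frac{TZ}\sigma\;\Big|\;\mathcal F_n,u\Big]=\Big(\frac{\Sigma_n}{2h}-TI\Big)\frac u\sigma+\frac{\sigma\,\mathrm{err}}{2hs}+\frac T\sigma\,\mathbb E[\zeta\mid\mathcal F_n,u].$$

We bound the three terms in $L^2$.

- The first is at most $C\sigma\sqrt d$, by (8).
- Lemma F.1 gives $\|\mathrm{err}\|_{L^2}\le C(sB^2/\sigma^2)\sqrt{sh}/\sigma$. So the second is at most $CB^2/(\sigma^2\sqrt h)\le C\sigma\sqrt d$.
- The third is at most $CB/\sigma^2\le C\sigma$.

This proves (10).

*Step 3: part (a).* We use Theorem 1.1 of Bogachev et al. (2016) in the following form. Suppose that $q_t$ and $\nu_t$ solve Fokker–Planck equations with diffusion $T\Delta$, the same initial law, and locally bounded drifts $v,v'\in L^2(q_t\,dt)$. Then

$$\mathsf{KL}(q_t\|\nu_t)\le\frac1{2T}\int_0^t\mathbb E_{q_\tau}\|v_\tau-v_\tau'\|^2\,d\tau .$$

Taking $v=-\nabla V+e$ and $v'=-\nabla V$, and applying (10), proves (a).

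*Step 4: part (b).* Let $\Pi=\pi_T^{\otimes k}$. By (9), Young's inequality, (10) and the log-Sobolev inequality,

$$\frac d{dt}\mathsf{KL}(q_t\|\Pi)=-T\,I(q_t\|\Pi)+\mathbb E_{q_t}\Big[e_t^\top\nabla\log\frac{q_t}\Pi\Big]\le-\frac1\kappa\mathsf{KL}(q_t\|\Pi)+Cd\sigma^2 .$$

The initial law is $\mathcal N(x_0,\sigma^2I)$. The log-Sobolev inequality bounds its divergence from $\Pi$ by $C\kappa d(\sigma^{-2}+\kappa^2)$. For $t\ge\kappa\log(\kappa^2N)$, we have $e^{-t/\kappa}\le\sigma^4/\kappa^2$. Grönwall's inequality gives the KL bound. The transport inequality of Section 2.1 and $W_2(\mathrm{Law}(x_n),p_n)\le\sigma\sqrt{kd}$ give the $W_2$ bound.

In the score-only variant, $\|U\|_{\mathrm{op}}\le1/(2\sqrt{N\varepsilon})$ at every configuration, admissible or not. By (2), the stopped and unstopped particles stay within distance $e^{C\Lambda}$ through time $K$. They differ with negligible probability, so the $W_2$ bound transfers. □

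### F.3 Proof of Proposition 4.4

The first claim is part of Lemma C.1.

*(i)* Let $n=\min(m,N)$. Let $P$ be whichever of $Q^0$ and its transpose has $n$ columns, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $G=P^\top P/N$. The singular value decomposition gives

$$f_1=\frac1N\,\mathbb E\sum_i\frac{\lambda_i}{\lambda_i+\varepsilon},\qquad f_2=\frac1N\,\mathbb E\sum_i\frac{\lambda_i}{(\lambda_i+\varepsilon)^2}.$$

As in Lemma C.1, the event $\mathcal H=\{G\succeq cI\}$ fails with negligible probability. Hence

$$f_2/f_1=(1+O(\varepsilon))\,n^{-1}\mathbb E[\operatorname{tr}G^{-1};\mathcal H]$$

up to a negligible error.

Now $(G^{-1})_{jj}=N/D_j$, where $D_j$ is the squared distance from column $j$ of $P$ to the span of the other columns. This is a quadratic form in column $j$. Its matrix is an independent projector, of rank $L=|N-m|+1$ almost surely. The entries have variance one and fourth moment $3/2$, so $\mathbb ED_j=L$ and $\operatorname{Var}D_j\le2L$. On $\mathcal H$ we have $N/D_j\le C$, and therefore

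$$\mathbb E\big[\,|N/D_j-N/L|\,;\mathcal H\big]\le C\,\mathbb E|D_j-L|/L\le CN^{-1/2}.$$

Substituting into (3) proves (i).

*(ii)* Here $A^0$ is independent of $Q^0$, and $\mathbb E\,Q^{0\top}Q^0=NI_m$. So $f_p=N^{-1}\mathbb E\operatorname{tr}(A^0)^{-p}$ for $p=1,2$. Outside a negligible event, the spectrum of $A^0$ lies in a fixed compact subset of $(0,\infty)$.

For $y>0$, its spectral distribution converges to the law of Marchenko & Pastur (1967) with ratio $y$. The first two inverse moments of that law are $(1-y)^{-1}$ and $(1-y)^{-3}$. For $y=0$, the distribution converges to a point mass at one, because $m^{-1}\mathbb E\|\widehat G^0-I\|_F^2\le m/M$. In both cases $f_2/f_1\to(1-y)^{-2}$. □

### F.4 Proofs of the corollaries

*Proof of Corollary 4.5.* Integration by parts gives $\mathbb E_{\pi_T}[x^\top\nabla V]=Td$. Assumption 4.1 then gives $\mathbb E_{\pi_T}\|x\|^2\le\kappa(\kappa+T)d$, and likewise at $T=1$. By smoothness,

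$$|x^\top\nabla V(x)-y^\top\nabla V(y)|\le\|x-y\|\,(\|x\|+\|y\|).$$

Averaging over an optimal coupling yields $|T-1|\,d\le C\kappa\sqrt d\;W_2(\pi_T,\pi)$. Combine this with Theorem 4.3(b) and the triangle inequality. □

*Proof of Corollary 4.6.* Take $c_0=1/4$, $k=1$ and $L=\log(3d\kappa/\delta)$. For a large constant $C'$, let $N$ be an even integer near $C'\kappa^4\delta^{-4}L^6$. Put $\omega=C'\kappa^5\delta^{-3}L^4$ and $K=\lceil\kappa\log(\kappa^2N)/h\rceil$.

Since $h\asymp1/(\omega^2d)$, the value of $K$ has the stated order. Also $\Lambda\le CL\log C'$. So Assumption 4.2 holds once $C'$ and the constant in the hypothesis on $d$ are large enough.

Proposition 4.4(i) gives $|T_\star-1|\le CN^{-1/2}$. Apply Theorem 4.3(b) with $T=1$. For large $C'$ we have $C\kappa\sigma\le\delta$, which proves the claim. □
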